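\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}

\def\RR{{\mathbb R}}
\def\ZZ{{\mathbb Z}}
\def\TT{{\mathbb T}}
\def\EE{{\mathbb E}}
\def\PP{{\mathbb P}}
\def\ee{{\mathbf e}}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{rem}{Remark}[section]
\newtheorem{cor}{Corollary}[section]

\title{Collapse of Griddy Gibbs sampling on curved ridges}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The Griddy Gibbs sampler draws each coordinate from an interpolant of its conditional density on a grid. Dinh, Rundell and Buzzard proved that, for a fixed target, its invariant measure is accurate to the order of the interpolation error, and they applied it to a model whose parameters are not identified by the data. When the data are precise, the target of such a model lies along a narrow ridge. One would expect a grid with enough points across the ridge to be adequate, but the known perturbation bounds do not decide this.

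In this paper, we determine the invariant measure on a curved ridge with Gaussian cross-section, as the mesh $h$ tends to zero with a fixed number $s$ of grid points per standard deviation. Its logarithm along the ridge is $h^{-1/2}$ times a series of the kind found in the Gauss circle problem, with one term for each rational slope. With two variables the series vanishes, and the marginal along the ridge is correct up to a bounded factor. With three variables the sampler collapses. For all but countably many $s$, however large, and for most positions of the grid, all of the mass except $e^{-c/\sqrt h}$ lies on an arbitrarily short piece of the ridge, even when the true marginal is uniform.
\end{abstract}

\section{Introduction}

Many models in applied science have more parameters than the data can determine. The parameter values that fit the data then form a narrow ridge, and the purpose of sampling is to describe the uncertainty that remains along it. A sampler that visits only a short piece of the ridge reports a precision that the data do not support.

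The Griddy Gibbs method of Ritter and Tanner \cite{RT} is a convenient sampler for such models, since it needs only values of the unnormalized density. It replaces each conditional density by a piecewise constant or piecewise linear interpolant. The resulting chain is not reversible in general, and its invariant measure $\eta$ differs from the target $\pi$. Dinh, Rundell and Buzzard \cite{DRB} bounded the $L^p$ distance between the two densities by a constant $C(\pi)$ times the $L^p$ distance between the transition kernels. They tested the bound on a target with two variables, and then applied the method to a non-identifiable model from systems biology.

This raises a question about the choice of grid. The interpolation error in a typical update depends on the number $s$ of grid points per conditional standard deviation, and it is small when $s$ is large. Does a fixed large $s$ keep $\eta$ spread along the ridge, however narrow the ridge is? If not, what is $\eta$?

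Perturbation theory does not answer this. The general bounds surveyed in \cite{RSQ} multiply the one-step error by a mixing time. For classes of Gibbs samplers, Lin, Smith and Zhao \cite{LSZ} reduce this factor to roughly its square root. The entrywise bound of O'Cinneide \cite{OC}, refined in \cite{TVW}, uses the number of states instead. All of these factors diverge as the ridge narrows. In the other direction, round-off can destroy ergodicity in specially constructed examples \cite{RRS}, but these do not describe a standard sampler on a regular target.

In this paper, we answer the question for the model in which $x$ has density $\rho$ and, given $x$, the variables $y_1,\dots,y_K$ are independent and normal with mean $\phi(x)$ and standard deviation $\sigma$. The function $\phi$ is increasing with $\phi''>0$, and the mesh is $h=\sigma/s$. For both interpolation schemes, we prove the following as $h\to0$ with $s$ fixed.

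\begin{enumerate}
\item Along the ridge, $\sqrt h\log\eta$ is uniformly approximated by a series with one term for each point where $\phi'$ is rational (Theorem \ref{expansion}).
\item For $K=1$ the series vanishes, and the $x$-marginal of $\eta$ is correct up to a bounded factor (Corollary \ref{two}).
\item For $K=2$, and for every even $K$, the $x$-marginal of $\eta$ is asymptotically a point mass. This holds for every $\phi$ and $\rho$, all but countably many $s$, and most positions of the grid (Theorem \ref{collapse}).
\item In the same setting, for a positive fraction of grid positions the mixing time exceeds $e^{c/\sqrt h}$ (Corollary \ref{slow}).
\end{enumerate}

The mechanism is as follows. A draw from an interpolant is a grid node plus an independent displacement, and this displacement is uniform modulo the grid. The update of $x$ sees the average of $K$ displacements, which is no longer uniform when $K\ge2$. This produces a small drift that depends on the position of the ridge relative to the grid. The drift usually averages out. Near a rational slope, however, the relative position nearly repeats for about $h^{-1/2}$ cells, and the drift accumulates.

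The third result is a deterministic relative of Sinai's localization in a random environment \cite{S}. For walks with bounded jumps, Bolthausen and Goldsheid \cite{BG} analyzed the potential responsible for localization, and Dolgopyat and Goldsheid \cite{DG} studied the regularity of the associated invariant measures. Section 3 is an analogue of that theory for Gaussian jumps. Localization along subsequences of times is known in Liouville quasi-periodic environments \cite{DFS}. Here the environment is produced by the algorithm, its frequency varies slowly, and we must prove that a dense set of its resonances do not vanish. We also borrow van der Corput's method \cite{Ti}, Kendall's device of averaging over the position of the lattice \cite{Ke}, and a differencing argument for sublevel sets from Carbery, Christ and Wright \cite{CCW}.

Section 2 describes the model and reduces the sampler to a walk on the integers. Section 3 treats straight ridges and Section 4 curved ones. Section 5 shows that a dense set of slopes contribute to the series, and Section 6 deduces the collapse. Section 7 gives examples in closed form, valid for every $s$, which also indicate the size of the effect.

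\section{Mathematical framework}

We write $\TT=\RR/\ZZ$, $\ee(u)=\exp(2\pi\sqrt{-1}\,u)$ and $\nabla f(n)=f(n+1)-f(n)$. The positive constants $C,c$ may change from line to line. They may depend on the model and on $s$, but never on $h$ or on the position of the grid.

\subsection{The target distribution}

Fix an integer $K\ge1$, a positive Lipschitz probability density $\rho$ on $[0,1]$, and a smooth function $\phi$ with $\phi'>0$ and $\phi''>0$ on $[0,1]$. Extend $\phi$ smoothly to $\RR$ so that $0<a_0\le\phi'\le a_1$ and $\phi''$ is bounded. Fix $s>0$. The target $\pi_h$ on $[0,1]\times\RR^K$ has density
\[
\hat\pi_h(x,y)\propto\rho(x)\exp\Big(-\frac1{2\sigma^2}\sum_{k=1}^K(y_k-\phi(x))^2\Big),\qquad \sigma=sh .
\]
This is a least-squares posterior with $K$ observations and $K+1$ parameters. Its $x$-marginal is $\rho$ for every $h$.

\subsection{Griddy Gibbs transition and the node chain}

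The position of the grid is an \emph{offset} $(\xi,\zeta)\in\TT^2$, which stays fixed while the chain runs. The nodes for $x$ are $x_i=h(i+\xi)$, with $i\in I_h=\{i\in\ZZ:x_i\in[0,1]\}$. The nodes for each $y_k$ are $h(j+\zeta)$, $j\in\ZZ$.

Let $\alpha=1$ for piecewise constant (nearest node) interpolation and $\alpha=2$ for piecewise linear interpolation. Let $T,T_0,T_1,\dots$ be independent, each a sum of $\alpha$ independent uniform variables on $[-\frac12,\frac12]$. The density of $T$ is the box or hat basis function. A draw from the normalized interpolant is therefore made by selecting a node with probability proportional to the density there, and adding $hT$.

A sweep updates $y_1,\dots,y_K$ and then $x$. We keep the basis functions at the two end nodes whole, so $x\in[-h,1+h]$, and we use the conditional law $N(\phi(x),\sigma^2)$ for all such $x$. No cutoff is applied to the interpolants.

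The nodes selected for $x$ form a Markov chain, which we describe in slightly greater generality. Put
\[
w_s(u)=\frac{e^{-u^2/2s^2}}{\Theta_s(u)},\qquad \Theta_s(u)=\sum_{l\in\ZZ}e^{-(u+l)^2/2s^2},\qquad \bar s=s/\sqrt K .
\]
Let $I$ be an interval of integers, let $\Phi:\RR\to\RR$ satisfy $a_0\le\Phi'\le a_1$, and let $V:I\to\RR$ have oscillation at most that of $\log\rho$. The kernel $R[\Phi,V,I]$ moves from $i$ to $i'$ as follows.
\begin{enumerate}
\item Given $T_0$, draw independent integers $J_1,\dots,J_K$, each with law $j\mapsto w_s(j-\Phi(i+T_0))$.
\item Put $Y=K^{-1}\sum_{k=1}^K(J_k+T_k)$.
\item Draw $i'\in I$ with probability proportional to $\exp\big(V(i')-(\Phi(i')-Y)^2/2\bar s^2\big)$.
\end{enumerate}
The node chain of the sampler is $R_h=R[\Phi_h,V_h,I_h]$, where
\[
\Phi_h(u)=h^{-1}\phi(h(u+\xi))-\zeta,\qquad V_h(i)=\log\rho(x_i).
\]
Its entries are positive, so it has a unique stationary law $\mu_h$. Consequently the sampler has a unique invariant measure $\eta_h$, under which $x$ is distributed as $x_i+hT$ with $i\sim\mu_h$.

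A straight ridge of slope $a$ and intercept $\theta$ corresponds to $R_{a,\theta}=R[\theta+au,0,\ZZ]$. Explicitly,
\begin{equation}\label{straight}
R_{a,\theta}(i,j)=\sum_{J\in\ZZ^K}\EE\Big[w_{\bar s/a}\Big(j-\frac{Y-\theta}a\Big)\prod_{k=1}^Kw_s\big(J_k-\theta-a(i+T_0)\big)\Big].
\end{equation}

\subsection{Flux}

A nonnegative matrix $R$ on an interval $I$ is \emph{admissible}, with constants $A,b>0$, if
\[
R(i,j)\le Ae^{-b(i-j)^2}\ \text{ for all }i,j,\qquad R(i,j)\ge1/A\ \text{ when }|i-j|=1 .
\]
We regard its off-diagonal entries as jump rates, so its rows need not sum to one. A \emph{cut} is an integer $n$ with $n,n+1\in I$. The flux of a sequence $\nu$ through the cut is
\[
F_R\nu(n)=\sum_{i\le n<j}\big(\nu(i)R(i,j)-\nu(j)R(j,i)\big).
\]
With empty sums equal to zero,
\begin{equation}\label{div}
F_R\nu(n-1)-F_R\nu(n)=\sum_i\big(\nu(i)R(i,n)-\nu(n)R(n,i)\big).
\end{equation}
Hence, on a finite interval, the solutions of $F_R\nu=0$ are exactly the multiples of the stationary law.

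Every pair in the sum for $F_R\nu(n)$ satisfies $|i-n|,|j-n|\le|i-j|$. The Gaussian decay of $R$ therefore absorbs any factor that grows at most exponentially in $|i-n|$ or $|j-n|$. We use this repeatedly, in particular for $\nu(i)/\nu(n)$ when $\nabla\log\nu$ is bounded. We write $d(i)$ for the distance from $i$ to $\ZZ\setminus I$.

\section{Existence, uniqueness, and regularity of the zero-flux measure on a straight ridge}

In this section, we construct the measure that describes $\mu_h$ locally. Lemma \ref{stab} shows that a sequence with small flux is close to the stationary law, and Lemma \ref{kernel} controls the dependence of the kernel on the ridge. Theorem \ref{tilt} combines them.

\subsection{Some supporting lemmas}

\begin{lem}\label{stab}
Let $R$ be admissible on a finite interval, with stationary law $\mu$.
\begin{itemize}
\item[(a)] We have $|\nabla\log\mu|\le C$. The linear map $\mathcal D:\nabla f\mapsto F_R(f\mu)/\mu$ on functions of the cuts is invertible, and $|\mathcal D^{-1}(n,m)|\le Ce^{-\gamma|n-m|}$.
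\item[(b)] If $\nu>0$ and $|\nabla\log\nu|\le B$, then
\[
|\nabla\log\mu(n)-\nabla\log\nu(n)|\le C\sum_me^{-\gamma|n-m|}\,\frac{|F_R\nu(m)|}{\nu(m)} .
\]
\end{itemize}
The constants $C,\gamma>0$ depend only on $A,b$ and, in (b), on $B$.
\end{lem}

\begin{proof}
(a) Stationarity gives $\mu(j)\sum_lR(j,l)\ge\mu(j\pm1)/A$, which bounds $\nabla\log\mu$. The reversed rates $R^*(j,i)=\mu(i)R(i,j)/\mu(j)$ are therefore admissible, with new constants. Let $\mathcal L$ be their generator. The map $\mathcal D$ is well defined because $F_R\mu=0$. It is injective, hence invertible, because $\mu$ is unique.

Fix a cut $m$, and let $\nabla f$ be the $m$-th column of $\mathcal D^{-1}$. For $\nu=f\mu$, the right side of \eqref{div} equals $\mu(n)\mathcal Lf(n)$. Thus $\mathcal Lf=0$ outside $\{m,m+1\}$, and $\mathcal Lf(m)=-1$. By the maximum principle, $f(m+1)\le f\le f(m)$. It follows that $1\ge R^*(m,m+1)(f(m)-f(m+1))$, so the oscillation of $f$ is at most a constant $C_1$.

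Let $x>k\ge m+1$. Let $H_x(l)$ be the probability that the reversed chain started at $x$ first enters $(-\infty,k]$ at $k-l$. Let $G(i)$ be the expected time that it spends at $i$ before this entrance. Then
\[
f(x)=\sum_{l\ge0}H_x(l)f(k-l),\qquad H_x(l)=\sum_{i>k}G(i)R^*(i,k-l).
\]
Each jump from $i+1$ to $i>k$ is followed by a jump out of $i$, so $G(i+1)\le CG(i)$. Also $G(k+1)\le CH_x(0)$. Therefore
\[
H_x(l)\le H_x(0)\sum_{u\ge1}C^ue^{-c(u+l)^2}\le C_2e^{-2l}H_x(0).
\]
Summing over $l$ gives $H_x(0)\ge c_1>0$. The same bounds hold for $x=k$, where $H_k$ is the unit mass at $0$.

Let $\omega(k)$ be the oscillation of $f$ on $I\cap[k,\infty)$. For $x,x'\ge k$, couple $H_x$ and $H_{x'}$ so that both give $0$ with probability at least $c_1$. For every $l_0\ge1$, this yields
\[
\omega(k)\le(1-c_1)\,\omega(k-l_0)+2C_2\sum_{l>l_0}e^{-2l}\omega(k-l).
\]
Choose $l_0$ with $2C_2\sum_{l>l_0}e^{-l}\le c_1/2$, and then $\gamma\in(0,1]$ with $(1-c_1)e^{\gamma l_0}\le1-c_1/2$. The bound $\omega(k)\le C_1e^{-\gamma(k-m-1)}$ is trivial for $k\le m+1$, and it follows for larger $k$ by induction. The argument to the left of $m$ is symmetric.

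(b) Let $R'$ have the entries
\[
R'(m+1,m)=\frac{(F_R\nu(m))_+}{\nu(m+1)},\qquad R'(m,m+1)=\frac{(F_R\nu(m))_-}{\nu(m)},
\]
and no others. These entries are bounded, and $F_{R+R'}\nu=0$. The matrices $R+tR'$, $0\le t\le1$, are admissible with common constants. Their stationary laws $\mu^t$ join $\mu$ to a multiple of $\nu$. Differentiating $F_{R+tR'}\mu^t=0$ gives
\[
\mathcal D_t\big(\partial_t\nabla\log\mu^t\big)=-F_{R'}\mu^t/\mu^t .
\]
At the cut $m$, the right side has modulus at most $C|F_R\nu(m)|/\nu(m)$. Apply (a) and integrate over $t$.
\end{proof}

\begin{lem}\label{kernel}
\begin{itemize}
\item[(a)] The kernels $R[\Phi,V,I]$ are admissible with common constants $A,b$.
\item[(b)] If $|\Phi-\tilde\Phi|$ and $|V-\tilde V|$ are at most $\epsilon(1+|u-n|)^2$ at each point $u$, then
\[
\big|R[\Phi,V,I]-R[\tilde\Phi,\tilde V,I]\big|(i,j)\le C\epsilon(1+|i-n|)^2e^{-b(i-j)^2/2}.
\]
\item[(c)] For $i,j\in I$, $\big|R[\Phi,0,I]-R[\Phi,0,\ZZ]\big|(i,j)\le Ce^{-d(i)}e^{-b(i-j)^2/2}$.
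\end{itemize}
\end{lem}

\begin{proof}
Let $W_I(j\mid Y)$ be the probability of $j$ in the third step.

(a) The variables $J_k-\Phi(i)$ and $Y-\Phi(i)$ have uniform Gaussian tails. Suppose that $|Y-\Phi(i)|\le a_0|i-j|/4$. Keeping only the term $i$ in the normalizing sum gives $W_I(j\mid Y)\le C\exp(-a_0^2(i-j)^2/4\bar s^2)$. This proves the upper bound. The normalizing sum is at most $Ce^{\max V}$, because the points $\Phi(j)$ are $a_0$-separated. Since $|Y-\Phi(i)|\le C$ with probability at least $1/2$, the lower bound follows.

(b) Interpolate linearly between the two sets of data, obtaining $\Phi_t$, $V_t$ and $R_t$. Given $T_0,\dots,T_K$, the logarithmic $t$-derivative of the probability of $(J_1,\dots,J_K,i')$ is
\[
S=\sum_k\partial_t\log w_s\big(J_k-\Phi_t(i+T_0)\big)+Z-\EE[Z\mid Y],
\]
where $Z=\partial_t\big(V_t(i')-(\Phi_t(i')-Y)^2/2\bar s^2\big)$. We have $|(\log w_s)'(u)|\le C(1+|u|)$. With the tail bounds in (a), this gives $(\EE S^2)^{1/2}\le C\epsilon(1+|i-n|)^2$. Finally,
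\[
|\partial_tR_t(i,j)|=|\EE[S;\,i'=j]|\le(\EE S^2)^{1/2}R_t(i,j)^{1/2}.
\]

(c) We have $W_I(j\mid Y)-W_\ZZ(j\mid Y)=W_I(j\mid Y)\,W_\ZZ(\ZZ\setminus I\mid Y)$. Take expectations, and use the Cauchy--Schwarz inequality and (a).
\end{proof}

\subsection{The local tilt}

\begin{thm}\label{tilt}
(Zero-flux measure) Up to a constant factor, there is exactly one positive sequence $\nu_{a,\theta}$ on $\ZZ$ with bounded $\nabla\log\nu_{a,\theta}$ and zero flux for $R_{a,\theta}$. It satisfies
\[
\nabla\log\nu_{a,\theta}(n)=\lambda(a,\theta+na)
\]
for a Lipschitz function $\lambda(a,\theta)=\sum_k\hat\lambda_k(a)\ee(k\theta)$ on $[a_0,a_1]\times\TT$. Moreover,
\[
\hat\lambda_0(a)=0,\qquad|\hat\lambda_k(a)|\le Ce^{-c|k|}.
\]
If $K=1$, then $\lambda\equiv0$.
\end{thm}

\begin{proof}
\emph{Existence and uniqueness.} Restrict the matrix $R_{a,\theta}$ to $[-M,M]$, and let $g^M$ be the vector of logarithmic increments of its stationary law. These vectors are uniformly bounded. By dominated convergence, any pointwise subsequential limit defines a zero-flux sequence on $\ZZ$.

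Conversely, let $\nu$ be a positive zero-flux sequence with bounded logarithmic increments. Its flux at $m$ for the restricted matrix is at most $Ce^{-d(m)}\nu(m)$ in modulus, since each omitted pair has $|i-j|\ge d(m)$. Lemma \ref{stab}(b) gives $g^M(n)\to\nabla\log\nu(n)$, which proves uniqueness.

\emph{Symmetries.} Put $\lambda(a,\theta)=\nabla\log\nu_{a,\theta}(0)$. The kernel is $1$-periodic in $\theta$, and
\[
R_{a,\theta}(i+1,j+1)=R_{a,\theta+a}(i,j),\qquad R_{a,-\theta}(-i,-j)=R_{a,\theta}(i,j).
\]
By uniqueness, $\lambda$ is periodic, the stated formula holds, and $\lambda(a,-\theta)=-\lambda(a,\theta-a)$. The last identity gives $\hat\lambda_0=0$.

\emph{Lipschitz continuity.} Let $\epsilon=|a-a'|+|\theta-\theta'|$. By Lemma \ref{kernel}(b), the flux of $\nu_{a',\theta'}$ at $m$ for the restriction of $R_{a,\theta}$ has modulus at most
\[
C\big(\epsilon(1+|m|)^2+e^{-d(m)}\big)\nu_{a',\theta'}(m).
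\]
Apply Lemma \ref{stab}(b) at $n=0$ and let $M\to\infty$.

\emph{Analyticity in $\theta$.} The function $\Theta_s$ is entire, periodic, and positive on $\RR$. Hence $|w_s(u)|\le Cw_s(\operatorname{Re}u)$ on a strip about $\RR$, uniformly for $s$ in a compact subset of $(0,\infty)$. By \eqref{straight}, $R_{a,\theta}(i,j)$ is holomorphic for $|\operatorname{Im}\theta|<c$, with modulus at most $CR_{a,\operatorname{Re}\theta}(i,j)$.

For a complex vector $g$ indexed by the cuts of $[-M,M]$, put $\mathcal F(g,\theta)=F_{R_{a,\theta}}\nu/\nu$, where $\nu(n+1)=e^{g(n)}\nu(n)$ and the matrix is restricted as before. Fix a real $\theta_0$ and put $g_0=g^M(\theta_0)$. In the supremum norm, $\mathcal F$ is holomorphic and bounded on $\{\|g-g_0\|<1,\ |\theta-\theta_0|<c\}$. It vanishes at $(g_0,\theta_0)$, where its derivative in $g$ is $\mathcal D$. Also $\|\mathcal D^{-1}\|\le C$ by Lemma \ref{stab}(a). All of these bounds are uniform in $M$, $a$ and $\theta_0$.

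By Cauchy's estimates, near $(g_0,\theta_0)$ the map $g\mapsto g-\mathcal D^{-1}\mathcal F(g,\theta)$ has derivative of norm at most $C(\|g-g_0\|+|\theta-\theta_0|)$, and it moves $g_0$ by at most $C|\theta-\theta_0|$. It is therefore a contraction of a fixed small ball about $g_0$ when $|\theta-\theta_0|<c'$. Its iterates from $g_0$ are holomorphic in $\theta$ and real for real $\theta$, so their limit extends $g^M(\theta)$. Thus $g^M(0)$ is holomorphic and uniformly bounded on $|\operatorname{Im}\theta|<c'$. By Montel's theorem so is $\lambda(a,\cdot)$, and the bound on $\hat\lambda_k$ follows.

\emph{The case $K=1$.} The laws of $i+T$, $i\in\ZZ$, sum to Lebesgue measure, and $\int w_s=1$. So the three steps take counting measure to $1/a$ times counting measure, then to $1/a$ times Lebesgue measure, and then back to counting measure. By \eqref{div}, the flux of the sequence $1$ is the same at every cut. As a function of $\theta$, this flux is continuous, odd, and has periods $1$ and $a$. It therefore vanishes for irrational $a$, and for all $a$ by continuity. Hence $\nu_{a,\theta}$ is constant.
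\end{proof}

\section{Asymptotics of the invariant measure on a curved ridge}

We first compare the curved ridge with its tangent lines, which expresses $\log\mu_h$ as a sum of local tilts with a bounded error. We then evaluate the sum. In this section and in Section 6, ``const'' denotes a number that may depend on $h$ and the offset, but not on the node.

\subsection{Reduction to a lattice sum}

\begin{thm}\label{potential}
(Potential) Uniformly in $h$, the offset and $n\in I_h$,
\[
\log\mu_h(n)=\mathrm{const}+\sum_{i\in I_h,\ i<n}\lambda\Big(\phi'(x_i),\frac{\phi(x_i)}h-\zeta\Big)+O(1).
\]
\end{thm}

\begin{proof}
Let $\nu(n)$ be the exponential of the sum. Fix a cut $n$, let $\tilde\Phi$ be the tangent line to $\Phi_h$ at $n$, and put $\tilde R=R[\tilde\Phi,0,\ZZ]$. Let $\tilde\nu$ be the zero-flux measure of $\tilde R$ with $\tilde\nu(n)=\nu(n)$. Since $|\Phi_h''|\le Ch$ and $\lambda$ is bounded and Lipschitz,
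\[
|\nu(i)-\tilde\nu(i)|\le Ch|i-n|^3e^{C|i-n|}\nu(n).
\]
Subtracting $V_h(n)$ from $V_h$ does not change $R_h$. Lemma \ref{kernel}(b), with $\epsilon=Ch$, and Lemma \ref{kernel}(c) then give
\[
|R_h-\tilde R|(i,j)\le C\big(h+e^{-d(n)}\big)e^{|i-n|}e^{-b(i-j)^2/2},\qquad i,j\in I_h .
\]
In the identity $F_{\tilde R}\tilde\nu(n)=0$, the pairs with an end outside $I_h$ contribute at most $Ce^{-d(n)}\nu(n)$. Hence
\[
|F_{R_h}\nu(n)|\le C\big(h+e^{-d(n)}\big)\nu(n).
\]
There are at most $1/h$ cuts, so the sum of $h+e^{-d(n)}$ over them is bounded. Lemma \ref{stab}(b) now gives $\sum_n|\nabla\log\mu_h(n)-\nabla\log\nu(n)|\le C$.
\end{proof}

Since $\lambda\equiv0$ for $K=1$, we obtain the following.

\begin{cor}\label{two}
(Two variables) If $K=1$, then $C^{-1}\le\mu_h(n)/(h\rho(x_n))\le C$ for all small $h$, all offsets and all $n\in I_h$.
\end{cor}

\subsection{Expansion over rational slopes}

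We use three classical estimates, which are Lemmas 4.2, 4.4 and 4.7 of \cite{Ti}.

\begin{thm}[\cite{Ti}]\label{vdc}
Let $f$ be real and smooth on $[u,v]$, with $f''>0$. Then $|\int_u^v\ee(f)|$ is at most $C/\min|f'|$ and at most $C/\min\sqrt{f''}$. Moreover,
\[
\sum_{u<i\le v}\ee(f(i))=\sum_{f'(u)-\frac12<m<f'(v)+\frac12}\int_u^v\ee(f(x)-mx)\,dx+O\big(\log(f'(v)-f'(u)+2)\big).
\]
The constants are absolute.
\end{thm}

Let $\mathcal R$ be the set of rationals in $[\phi'(0),\phi'(1)]$. We always write $r=p/q$ in lowest terms, and we define $t_r$ by $\phi'(t_r)=r$. The mean tilt on a straight ridge of slope $r$ is
\[
\Lambda_r(\theta)=\frac1q\sum_{j=0}^{q-1}\lambda(r,\theta+jr)=\sum_{q\mid k}\hat\lambda_k(r)\ee(k\theta).
\]
We call $r$ \emph{active} if $\Lambda_r\not\equiv0$. This property depends only on $r$, $s$, $K$ and $\alpha$. For $r\in\mathcal R$ and $t\in[0,1]$, put
\[
E_r(t)=\frac1{\sqrt h}\int_0^t\Lambda_r\Big(\frac{\phi(x)-rx}h+r\xi-\zeta\Big)dx .
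\]
These functions have the following properties, uniformly in the offset.
\begin{itemize}
\item[(E1)] $E_r$ depends on the offset only through $p\xi-q\zeta$ modulo $1$. The term of index $k$ in its Fourier expansion is at most $Ce^{-c|k|}$. Hence $|E_r|\le Ce^{-cq}$, and $\sum_rE_r$ converges uniformly in $t$ and $h$.
\item[(E2)] For fixed $r$ and $\delta>0$, we have $E_r(t)=o(1)$ uniformly for $t\le t_r-\delta$, and $E_r(t)=E_r(1)+o(1)$ uniformly for $t\ge t_r+\delta$.
\item[(E3)] For fixed $r$ with $0<t_r<1$, we have $E_r(1)=\Psi_r(\vartheta_r)+o(1)$, where
\[
\Psi_r(\vartheta)=2\operatorname{Re}\sum_{k\ge1,\ q\mid k}\frac{\hat\lambda_k(r)\,\ee(k\vartheta+\frac18)}{\sqrt{k\phi''(t_r)}},\qquad
\vartheta_r=\frac{\phi(t_r)-rt_r}h+r\xi-\zeta .
\]
\end{itemize}
Indeed, (E1) and (E2) follow term by term from the two integral bounds in Theorem \ref{vdc}. Property (E3) follows from the stationary phase formula and dominated convergence.

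\begin{thm}\label{expansion}
(Expansion of the invariant measure) As $h\to0$, uniformly in the offset and in $n\in I_h$,
\[
\sqrt h\,\log\mu_h(n)=\mathrm{const}+\sum_{r\in\mathcal R}E_r(x_n)+o(1).
\]
\end{thm}

\begin{proof}
Insert the Fourier series of $\lambda$ in Theorem \ref{potential}. The term $k=0$ vanishes, and the terms $k$ and $-k$ are conjugate. For a large constant $C_0$, the terms with $|k|>C_0\log(1/h)$ contribute $O(1)$. Fix $1\le k\le C_0\log(1/h)$. Put $\psi_m(x)=k\phi(x)-mx$, where $m$ ranges over the $O(k)$ integers in $(k\phi'(0)-\frac12,\,k\phi'(1)+\frac12)$. By Theorem \ref{vdc}, for all $t\in[0,1]$,
\[
\sum_{0<x_i\le t}\ee(k\Phi_h(i))=\sum_m\frac{\ee(m\xi-k\zeta)}h\int_0^t\ee(\psi_m/h)\,dx+O(k).
\]
Here each $m$ not supplied by that theorem has $|\psi_m'|\ge\frac12$ on $[0,t]$, and so contributes $O(1)$. The weight $g(x)=\hat\lambda_k(\phi'(x))$ is bounded and Lipschitz, uniformly in $k$. By partial summation, it may be inserted in the sum and in the integrals with the same error.

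Let $t_*$ minimize $|\psi_m'|$ on $[0,1]$, so that $|\psi_m'(x)|\ge c|x-t_*|$. Write $g(x)-g(t_*)=\int_{t_*}^xg'(u)\,du$ and exchange the integrals. The first bound in Theorem \ref{vdc} gives
\[
\Big|\int_0^t(g-g(t_*))\,\ee(\psi_m/h)\,dx\Big|\le C\int_0^1\min\Big(1,\frac h{|u-t_*|}\Big)du\le Ch\log\frac1h .
\]
Thus, up to a constant and an error $O(\sqrt h\log^3(1/h))$, the quantity $\sqrt h\log\mu_h(n)$ is the sum over $k$ and $m$ of
\[
2\operatorname{Re}\Big[\hat\lambda_k(\phi'(t_*))\,\frac{\ee(m\xi-k\zeta)}{\sqrt h}\int_0^{x_n}\ee(\psi_m/h)\,dx\Big].
\]
This term is at most $Ce^{-ck}$. If $m/k\notin\mathcal R$, it tends to zero uniformly, so the sum of all such terms is $o(1)$ by dominated convergence. If $m/k=r\in\mathcal R$, then $t_*=t_r$, and we have the terms of index $\pm k$ in $E_r(x_n)$. By (E1), restoring the larger values of $k$ costs $o(1)$.
\end{proof}

\begin{cor}\label{jump}
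(Jump at a rational slope) Let $0<t_r<1$ and $\epsilon>0$. For each sufficiently small $\delta>0$, the following holds for all small $h$ and all offsets. If $x_n\in[t_r-2\delta,t_r-\delta]$ and $x_{n'}\in[t_r+\delta,t_r+2\delta]$, then
\[
\Big|\sqrt h\,\log\frac{\mu_h(n')}{\mu_h(n)}-\Psi_r(\vartheta_r)\Big|\le\epsilon .
\]
\end{cor}

\begin{proof}
By (E1), all but finitely many slopes can be discarded at a cost of $\epsilon/2$. Take $\delta$ so small that no remaining $t_{r'}\ne t_r$ lies within $3\delta$ of $t_r$, and use (E2) and (E3).
\end{proof}

\section{Density of the active slopes}

The case $K=1$ shows that every term of the expansion may vanish. In this section, we rule this out for even $K$. We show that an inactive slope has zero velocity, and that the velocity is analytic in $s$. We then find a nonzero velocity in the limit $s\to0$, where the kernel is piecewise polynomial in $\theta$.

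Let $R$ be a stochastic kernel on $\ZZ$ with Gaussian tails, which commutes with the shift by $q$ and is irreducible modulo $q$. Let $\bar\mu$ be its $q$-periodic invariant measure, with mass one per period. Its \emph{velocity} is
\begin{equation}\label{vel}
v(R)=\sum_{i=0}^{q-1}\bar\mu(i)\sum_j(j-i)R(i,j)=q\,F_R\bar\mu(n).
\end{equation}
The second equality holds for every $n$, because a jump from $i$ to $j$ crosses $|j-i|$ cuts and the flux is constant by \eqref{div}. If $\Lambda_r(\theta)=0$, then $\nu_{r,\theta}$ is periodic and has zero flux, so $v(R_{r,\theta})=0$. Hence \emph{$r$ is active if $v(R_{r,\theta})\ne0$ for some $\theta$.}

Write $[u]$ for the integer nearest to $u$, and $\bar T=K^{-1}\sum_{k=1}^KT_k$. For a fixed slope $r$, let $R^0_\theta$ be the kernel
\[
J=[\theta+r(i+T_0)],\qquad i'=[(J+\bar T-\theta)/r].
\]

\begin{lem}\label{zero}
Let $K$ be even, and let $r=p/q>0$ with $p$ odd and $q$ coprime to $K$. There is a $\theta$ such that $R^0_\theta$ is irreducible and $v(R^0_\theta)\ne0$.
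\end{lem}

\begin{proof}
Note that $q$ is odd. Put $b_n=r(n+\frac12)$ and $n_0=(q-1)/2$, so that $b_{n_0}=p/2$. If $n\equiv n_0\pmod q$, then $b_n\in\ZZ+\frac12$. Otherwise $b_n\notin K^{-1}\ZZ$. Let $A_\theta(i,\cdot)$ be the law of $J$, and put $H(y)=\PP(\bar T>y)$. Then
\begin{equation}\label{tail}
\sum_{j>n}R^0_\theta(i,j)=\sum_JA_\theta(i,J)\,H(\theta+b_n-J).
\end{equation}
The kernel has finite range and is continuous in $\theta$.

The variable $\bar T$ has positive density on $(-\alpha/2,\alpha/2)$. Taking $T_0$ close to $\pm\frac12$, we see that both steps between $n$ and $n+1$ have positive probability, unless $\alpha=1$ and $\theta+b_n\in\ZZ+\frac12$. So $R^0_\theta$ is irreducible for all $\theta$ if $\alpha=2$, and for small $\theta>0$ if $\alpha=1$.

\emph{Piecewise constant interpolation.} Let $\theta\downarrow0$. Every residue can reach $n_0$ modulo $q$ by unit steps that avoid the cuts $n\equiv n_0$. The probabilities of these steps stay bounded below, so $\bar\mu(n_0)\ge c$.

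From $n_0$, we have $J=(p+1)/2$ with probability $\theta/r$. The chain then crosses the cut $n_0$ unless $\bar T<\theta-\frac12$, an event of probability $O(\theta^K)$. From $i>n_0$, we always have $J\ge(p+1)/2$, so crossing this cut requires $\bar T<\theta-\frac12$. The flux through the cut is thus at least $c\theta-C\theta^K$. This is positive for small $\theta$, and \eqref{vel} applies.

\emph{Piecewise linear interpolation.} The breakpoints of the distribution function of $r(i+T_0)$ lie in $r\ZZ$, which does not meet $\ZZ+\frac12$. Hence $A_\theta(i,J)$ is a polynomial in $\theta$ near $0$. On the other hand,
\[
H(y)=1-\frac1{(2K)!}\sum_{l=-K}^K(-1)^{K+l}\binom{2K}{K+l}(Ky-l)_+^{2K}.
\]
In \eqref{tail} at $\theta=0$, a breakpoint of $H$ is met only when $n\equiv n_0$ and $b_n-J=\pm\frac12$. The corresponding terms $l=\pm K/2$ have the same coefficient. For small $|\theta|$ we can therefore write
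\[
R^0_\theta=R^-_\theta+\theta_+^{2K}\Delta_\theta ,
\]
where $R^-_\theta$ and $\Delta_\theta$ are periodic matrices of finite range, polynomial in $\theta$, with row sums $1$ and $0$ respectively. For a constant $\kappa\ne0$,
\[
\sum_{j>n}\Delta_0(i,j)=\kappa\,\mathbf 1_{\{n\equiv n_0\}}\big(A_0(i,b_n-\tfrac12)+A_0(i,b_n+\tfrac12)\big).
\]

Suppose that $v(R^0_\theta)=0$ for all small $|\theta|$. The velocity is a rational function of the entries, regular at the irreducible kernel $R^0_0$. The function $v(R^-_\theta)$ vanishes for small $\theta<0$, hence identically. Comparing it with $v(R^0_\theta)$ as $\theta\downarrow0$, we find that the derivative of $v$ at $R^0_0$ in the direction $\Delta_0$ is zero.

Since $v(R^0_0)=0$, the Poisson equation modulo $q$ gives a function $\chi$ with $R^0_0\chi=\chi$ and $\chi(j)-j$ periodic. For a nearby periodic matrix $R$ with row sums $1$, we have $v(R)=\sum_{i=0}^{q-1}\bar\mu(i)\,((R-R^0_0)\chi)(i)$, where $\bar\mu$ belongs to $R$. With $g=\nabla\chi$, the derivative above is therefore
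\[
\sum_{i=0}^{q-1}\bar\mu(i)\sum_ng(n)\sum_{j>n}\Delta_0(i,j),
\]
where now $\bar\mu$ belongs to $R^0_0$. This is a nonzero multiple of $g(n_0)$, so $g(n_0)=0$.

We show that this is impossible. Taking increments in $\chi=R^0_0\chi$ gives $g=UU'g$, where
\begin{align*}
U(i,J)&=\PP\big(r(i+T_0)<J+\tfrac12<r(i+1+T_0)\big),\\
U'(J,n)&=\PP\big(J+\bar T<b_n<J+1+\bar T\big).
\end{align*}
Both matrices are nonnegative with column sums $1$. The two sides of $|g|\le UU'|g|$ thus have the same sum over a period, and so they are equal. Put $\tilde g=U'|g|$, so that $|g|=U\tilde g$.

Place the value $g(n)$ at the point $b_n$, and $\tilde g(J)$ at the point $J+\frac12$. We have $U(i,J)>0$ when $|b_i-J-\frac12|\le r$, and $U'(J,n)>0$ when $|b_n-J-\frac12|\le1$. A zero of $g$ therefore forces $\tilde g$ to vanish within distance $r$, and a zero of $\tilde g$ forces $g$ to vanish within distance $1$. In particular, both vanish at $p/2$.

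If $r\le1$, a zero of $\tilde g$ at $y$ gives a zero of $g$ in $[y+1-r,y+1]$, and hence a zero of $\tilde g$ at $y+1$. If $r\ge1$, a zero of $g$ at $y$ gives a zero of $\tilde g$ in $[y+r-1,y+r]$, and hence a zero of $g$ at $y+r$. In both cases, periodicity gives $g\equiv0$. But $g$ sums to $q$ over a period, a contradiction.
\end{proof}

\begin{thm}\label{dense}
(Active slopes) Let $K$ be even. There is a countable set $\mathcal S\subset(0,\infty)$, depending only on $K$ and $\alpha$, such that for $s\notin\mathcal S$ the active slopes are dense in $(0,\infty)$.
\end{thm}

\begin{proof}
The slopes in Lemma \ref{zero} are dense. Fix one, together with the $\theta$ that the lemma provides. For real $u$ and for complex $s$ near a positive number, $w_s(u)$ is holomorphic in $s$ and bounded by $Ce^{-cu^2}$. By \eqref{straight}, $v(R_{r,\theta})$ is real analytic in $s\in(0,\infty)$.

We also have $w_s(u)\le\min\{1,e^{-(u^2-1/4)/2s^2}\}$. As $s\to0$, $w_s(u)$ tends to the indicator of $|u|<\frac12$ for $|u|\ne\frac12$. By dominated convergence, $R_{r,\theta}\to R^0_\theta$ with uniform Gaussian tails. Hence $v(R_{r,\theta})\to v(R^0_\theta)\ne0$, and the zeros in $s$ are isolated. Let $\mathcal S$ be the union of these zero sets over $r$.
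\end{proof}

\begin{rem}
For $\alpha=1$, the proof of Lemma \ref{zero} needs only that $p,q$ are odd and $K\ge2$. For this scheme, Theorem \ref{dense} and its consequences hold for every $K\ge2$.
\end{rem}

\section{Collapse of the invariant measure}

By Theorem \ref{expansion}, the mass lies where $\sum_rE_r$ is nearly maximal. We must exclude near ties between distant points. It is not enough to compare the jumps $\Psi_r$, because $E_r$ also oscillates near $t_r$, by an amount that does not tend to zero. However, its maximum depends on only one linear form in the offset, and such a function can be removed by taking a difference. We first prove a sublevel estimate of this kind. We then show that one side of each active slope is almost empty, and deduce the collapse.

\subsection{A sublevel estimate}

We use Cartan's estimate in the following form, which is Theorem 11 of Chapter I in \cite{Le} applied to $f/f(z_0)$.

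\begin{thm}[\cite{Le}]\label{cartan}
Let $f$ be holomorphic with $|f|\le1$ on $|z-z_0|\le2e\varrho$, and let $|f(z_0)|\ge e^{-u}$. For $0<\tau\le1$, we have $\log|f|\ge-u\big(3+\log\frac{3e}{2\tau}\big)$ on $|z-z_0|\le\varrho$, outside discs whose radii sum to at most $4\tau\varrho$.
\end{thm}

Suppose that $f$ is $1$-periodic and holomorphic, with $|f|\le1$ on a fixed strip about $\RR$. Then, for $u,u'>0$,
\begin{equation}\label{remez}
\max_\RR|f|\ge e^{-u}\quad\Longrightarrow\quad\big|\{x\in\TT:|f(x)|\le e^{-u'}\}\big|\le Ce^{-cu'/u}.
\end{equation}
To see this, fix $\varrho$ so that the discs fit in the strip, and start at a real point $z_0$ with $|f(z_0)|\ge e^{-u}$. Theorem \ref{cartan} with $\tau=1/100$ gives a point of $[z_0+\varrho/2,z_0+\varrho]$ where $|f|\ge e^{-10u}$. Repeating this, we cover a period by boundedly many discs of radius $\varrho$, with $|f|\ge e^{-Cu}$ at their centers. Apply the theorem in each disc with $\tau=Ce^{-cu'/u}$; if this exceeds $1$, there is nothing to prove.

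\begin{lem}\label{sublevel}
Let $D:\TT^2\to\RR$ be continuous, with $|\hat D(n)|\le C_0e^{-c_0|n|}$ for all $n\in\ZZ^2$ and $|\hat D(n_0)|\ge\kappa_0>0$ for some $n_0\ne0$. Let $n_1,n_2$ be nonzero integer vectors, neither parallel to $n_0$, and let $M_1,M_2:\TT\to\RR$ be measurable. Then, for $0<\epsilon<1$,
\[
\big|\{z:|D(z)+M_1(n_1\cdot z)+M_2(n_2\cdot z)|\le\epsilon\}\big|\le C\exp\big(-c\log^{1/3}(1/\epsilon)\big),
\]
where $C,c$ depend only on $C_0,c_0,\kappa_0$.
\end{lem}

\begin{proof}
Let $\Omega$ be the set in question. Put $L=\log(1/\epsilon)$, which we may assume is large. Choose nonzero integer vectors $v_j$ orthogonal to $n_j$, for $j=1,2$. For any measurable $\Omega'\subset\TT^2$,
\[
\int_\TT|\Omega'\cap(\Omega'-uv_j)|\,du=\int_{\TT^2}\Big(\int_\TT\mathbf 1_{\Omega'}(z+uv_j)\,du\Big)^2dz\ge|\Omega'|^2 .
\]
We apply this twice. The four points $z$, $z+u_1v_1$, $z+u_2v_2$, $z+u_1v_1+u_2v_2$ then all lie in $\Omega$ for a set of $(z,u)\in\TT^4$ of measure at least $|\Omega|^4$. On that set, the double difference
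\[
G_u(z)=D(z)-D(z+u_1v_1)-D(z+u_2v_2)+D(z+u_1v_1+u_2v_2)
\]
satisfies $|G_u(z)|\le4\epsilon$, since the terms in $M_1$ and $M_2$ cancel.

The functions $G_u$ are holomorphic and uniformly bounded on a fixed complex neighborhood of $\TT^2$. So \eqref{remez} applies in each variable, after division by a constant. We have
\[
\hat G_u(n_0)=\hat D(n_0)\big(1-\ee(u_1\,n_0\cdot v_1)\big)\big(1-\ee(u_2\,n_0\cdot v_2)\big),
\]
and the numbers $n_0\cdot v_j$ are nonzero integers. Hence $|\hat G_u(n_0)|\ge e^{-L^{1/3}}$, outside a set of $u$ of measure $Ce^{-cL^{1/3}}$.

Fix such a $u$, and write $n_0=(m,k)$. The function $z_1\mapsto\int G_u(z_1,z_2)\ee(-kz_2)\,dz_2$ has maximum modulus at least $e^{-L^{1/3}}$. By \eqref{remez}, its modulus exceeds $e^{-L^{2/3}}$ outside a set of $z_1$ of measure $Ce^{-cL^{1/3}}$. For the remaining $z_1$, we have $\max_{z_2}|G_u|\ge e^{-L^{2/3}}$. By \eqref{remez} again, $|G_u|>4e^{-L}$ outside a set of $z_2$ of measure $Ce^{-cL^{1/3}}$. Altogether, $|\Omega|^4\le Ce^{-cL^{1/3}}$.
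\end{proof}

\subsection{Collapse results}

\begin{thm}\label{split}
(Splitting at an active slope) Let $r_0$ be active, with $0<t_{r_0}<1$, and let $\delta>0$. There is a $c>0$ such that, for all small $h$ and all offsets outside a set of measure at most $\delta$,
\[
\min\big\{\eta_h(x<t_{r_0}-\delta),\ \eta_h(x>t_{r_0}+\delta)\big\}\le e^{-c/\sqrt h}.
\]
\end{thm}

\begin{proof}
Fix a small $\epsilon>0$, to be chosen independently of $h$. Let $\mathcal R'$ consist of the slopes in $\mathcal R$ with denominator at most $\log^2(1/\epsilon)$. It has $O(\log^4(1/\epsilon))$ elements. For $r\in\mathcal R'$, let $B_r$ be the closed interval of points of $[0,1]$ that are at least as close to $t_r$ as to any other $t_{r'}$, $r'\in\mathcal R'$. When $\epsilon$ is small, $\mathcal R'$ contains $r_0$ and slopes on both sides of it. Also each $B_r$ is shorter than $\delta/2$, and $\sum_{r\notin\mathcal R'}|E_r|\le\epsilon$ by (E1).

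Put
\[
m_r=\max_{x_n\in B_r}\sqrt h\log\mu_h(n),\qquad M_r=\max_{t\in B_r}E_r(t).
\]
By (E1), $M_r$ is a function of $p\xi-q\zeta$ modulo $1$. Since $|E_r'|\le Ch^{-1/2}$, restricting its maximum to the nodes changes it by $O(\sqrt h)$. Theorem \ref{expansion} and (E2) give, for small $h$,
\[
\Big|m_r-\mathrm{const}-\sum_{r''\in\mathcal R',\ r''<r}E_{r''}(1)-M_r\Big|\le2\epsilon .
\]
For $r<r_0<r'$ in $\mathcal R'$, the difference $m_{r'}-m_r$ is therefore within $4\epsilon$ of
\[
D+M_{r'}-M_r,\qquad D=\sum_{r''\in\mathcal R',\ r\le r''<r'}E_{r''}(1).
\]

As a function of $(\xi,\zeta)$, $E_{r''}(1)$ has only the frequencies $(kr'',-k)$ with $k\ne0$. Different slopes thus have disjoint sets of frequencies. By (E1), $|\hat D(n)|\le C_0e^{-c_0|n|}$, with constants independent of $\epsilon$. Since $r_0$ is active, there is a $k\ge1$ with $kr_0\in\ZZ$ and $\hat\lambda_k(r_0)\ne0$. By (E3),
\[
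|\hat D(kr_0,-k)|\to|\hat\lambda_k(r_0)|/\sqrt{k\phi''(t_{r_0})}>0,
\]
and this limit is also independent of $\epsilon$.

Apply Lemma \ref{sublevel} at level $5\epsilon$ to every pair $r<r_0<r'$. We obtain $|m_{r'}-m_r|\ge\epsilon$ for all these pairs, outside a set of offsets of measure at most
\[
C\log^8(1/\epsilon)\exp\big(-c\log^{1/3}(1/\epsilon)\big).
\]
Choose $\epsilon$ so that this is at most $\delta$.

For the other offsets, $\max_{r<r_0}m_r$ and $\max_{r'>r_0}m_{r'}$ differ by at least $\epsilon$. Both are nonpositive, so one of them is at most $-\epsilon$. Hence $\mu_h(n)\le e^{-\epsilon/\sqrt h}$ for all nodes to the left of $t_{r_0}-\delta/2$, or for all nodes to the right of $t_{r_0}+\delta/2$. There are $O(1/h)$ nodes, and $x$ is within $h$ of its node. The result follows with $c=\epsilon/2$.
\end{proof}

\begin{thm}\label{collapse}
(Collapse) Let $K$ be even, $s\notin\mathcal S$ and $\delta>0$. There is a $c>0$ such that, for all small $h$ and all offsets outside a set of measure at most $\delta$, some interval $B$ of length $\delta$ satisfies
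\[
\eta_h(x\in B)\ge1-e^{-c/\sqrt h}.
\]
In particular, the total variation distance between $\eta_h$ and $\pi_h$ tends to $1$, in measure with respect to the offset.
\end{thm}

\begin{proof}
We may assume that $\delta<1$. By Theorem \ref{dense}, there are active slopes $r_1,\dots,r_N$ such that the points $t_{r_j}\in(0,1)$ meet every open subinterval of $[0,1]$ of length $\delta/4$. Apply Theorem \ref{split} to each of them, with $\delta'=\delta/(8N)$. Fix an offset outside the union of the exceptional sets, and let $h<\delta/8$.

Let $\tau$ be a median of $x$ under $\eta_h$. If $\tau+\delta/2\ge1+h$, then $\eta_h(x>\tau+\delta/2)=0$. Otherwise some $t_{r_j}$ lies in $(\tau+\delta/8,\tau+3\delta/8)$. The event $\{x<t_{r_j}-\delta'\}$ has probability at least $\frac12$, so the small side is the other one. Thus $\eta_h(x>\tau+\delta/2)\le e^{-c/\sqrt h}$. The left tail is bounded in the same way, and we decrease $c$ to absorb the factor $2$. The last assertion follows from $\pi_h(x\in B)\le\delta\max\rho$.
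\end{proof}

\begin{cor}\label{slow}
(Slow mixing) Let $K$ be even and $s\notin\mathcal S$. For all small $h$, on a set of offsets of measure at least $c$, the total variation mixing time of the sampler is at least $e^{c/\sqrt h}$.
\end{cor}

\begin{proof}
Take active slopes $r=p/q<r'=p'/q'$ with $t_r,t_{r'}\in(0,1)$. The functions $\Psi_r$ and $\Psi_{r'}$ are continuous and nonzero, with mean zero. The pair $(p\xi-q\zeta,\,p'\xi-q'\zeta)$ is uniform on $\TT^2$ when the offset is. Hence, for some $\epsilon>0$, we have $\Psi_r(\vartheta_r)\le-2\epsilon$ and $\Psi_{r'}(\vartheta_{r'})\ge2\epsilon$ on a set of offsets whose measure is positive and independent of $h$.

For these offsets, Corollary \ref{jump} gives nodes $n_1<n_2<n_3<n_4$ with
\[
\mu_h(n_2)\le e^{-\epsilon/\sqrt h}\mu_h(n_1),\qquad\mu_h(n_3)\le e^{-\epsilon/\sqrt h}\mu_h(n_4).
\]
Let $n$ be whichever of $n_2,n_3$ has less mass. The stationary probability of crossing the cut $n$ in one step is at most $C\mu_h(n)$, while each side has mass at least $e^{\epsilon/\sqrt h}\mu_h(n)$. The mixing time of a finite chain is at least one quarter of the inverse bottleneck ratio \cite[Theorem 7.4]{LP}, which proves the claim for the node chain. The next node is drawn from the current state of the sampler, so the node chain mixes at most one step later than the sampler does.
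\end{proof}

For comparison, the $x$-chain of the exact Gibbs sampler is reversible with respect to $\rho$, and its transition density is at least $c/h$ within distance $h$. Its relaxation time is therefore $O(h^{-2})$.

\section{Examples}

In this section, we take $K=2$ and give computations that hold for every $s>0$. We first evaluate the velocity at slope one. We then apply the result to an exponential ridge on the usual grid, without averaging over the offset.

\subsection{A ridge of slope one}

Jacobi's triple product formula gives
\[
\sum_j(j-u)w_s(j-u)=s^2\frac{\Theta_s'(u)}{\Theta_s(u)}=2\pi s^2\sum_{m\ge1}\frac{(-1)^m\sin2\pi mu}{\sinh(2\pi^2s^2m)}=:\beta_s(u).
\]
The kernel $R_{1,\theta}$ is translation invariant, so its velocity is the mean step from $0$. Since $T_0$ is uniform modulo $1$, we have $\EE Y=\theta+\EE\beta_s(\theta+T_0)=\theta$. Hence $v(R_{1,\theta})=\EE\beta_{\bar s}(Y-\theta)$. Next,
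\[
\EE\,\ee(mY)=\Big(\frac{\sin(\pi m/2)}{\pi m/2}\Big)^{2\alpha}\EE(-1)^{m(J_1+J_2)}.
\]
This vanishes for even $m\ne0$. For odd $m$, conditioning on $T_0$ shows that the last expectation equals
\[
\kappa(s)=\int_0^1\Big(\sum_j(-1)^jw_s(j-u)\Big)^2du .
\]
By Poisson summation, $\kappa(s)>0$ for all $s$, and $\kappa(s)\sim2e^{-\pi^2s^2}$ as $s\to\infty$. We conclude that
\begin{equation}\label{one}
v(R_{1,\theta})=\pi s^2\kappa(s)\sum_{m\ge1\text{ odd}}\Big(\frac2{\pi m}\Big)^{2\alpha}\frac{\sin2\pi m\theta}{\sinh(\pi^2s^2m)} .
\end{equation}
Thus slope one is active for every $s$. If $\phi'$ takes the value $1$ inside $(0,1)$, Theorem \ref{split} applies with no exceptional values of $s$.

The leading coefficient in \eqref{one} tends to $(2/\pi)^{2\alpha}/\pi$ as $s\to0$. It is asymptotic to $4\pi s^2(2/\pi)^{2\alpha}e^{-2\pi^2s^2}$ as $s\to\infty$. The drift is therefore appreciable when the mesh is several standard deviations wide. On a well-resolved ridge it is extremely small, and the ridge must be very narrow before it has a visible effect.

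\subsection{An exponential ridge on the usual grid}

Let $\phi(x)=e^x/2$, $\rho\equiv1$, $h=1/N$ and $\xi=\zeta=0$. Then $t_1=\log2$, and $\vartheta_1=N(1-\log2)$ is equidistributed modulo $1$. The function $\Psi_1$ is analytic and nonzero, so it has finitely many zeros on $\TT$. The integers $N$ with $|\Psi_1(\vartheta_1)|\ge2\epsilon$ therefore have a density that tends to one as $\epsilon\to0$.

For all large $N$ in this set, Corollary \ref{jump} shows that one of two fixed intervals near $\log2$ has $\mu_h$-mass at most $Ne^{-\epsilon\sqrt N}$. The true marginal is uniform. So no fixed number of grid points per standard deviation makes the sampler consistent for this family of targets.

\begin{rem}
The failure comes from conditioning on interpolated values. Suppose that each update conditions on the selected nodes, and that the displacements $hT$ are added only to the output. The chain is then the exact Gibbs sampler for the restriction of $\hat\pi_h$ to the grid. Its node marginal is proportional to $\rho(x_i)\Theta_s(\Phi_h(i))^K$. For large $s$, the second factor is constant up to a relative error $O(e^{-2\pi^2s^2})$, uniformly in $h$.
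\end{rem}

\section{Conclusion}

We have determined the invariant measure of the Griddy Gibbs sampler on a curved Gaussian ridge, on the logarithmic scale $h^{-1/2}$. It is governed by the position of the ridge relative to the grid at points of rational slope, and the true marginal $\rho$ does not enter at this scale. With two variables, the errors cancel up to a bounded factor. With three, the measure collapses to a point, although the interpolation error in a typical update can be as small as we please. The accuracy of the one-dimensional approximations is therefore not a sufficient guide to the choice of grid, and a test on the two-variable ridge would not reveal the failure.

We do not know whether the exceptional set $\mathcal S$ can be taken to be empty, or whether the collapse holds for odd $K\ge3$ with linear interpolation. We have also not determined how fast $s$ must grow with $1/h$ to restore consistency.

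\end{document}
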